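# A Direct Proof of Relative Completeness for Three-player Differential Game Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, direct proof of Butte and Platzer's theorem that the calculus of the three-player differential game logic dGL₃ is sound and complete relative to any differentially expressive logic $L$. The original proof translates formulas and derivations to the two-player logic dGL and back, and then invokes the relative completeness of dGL. Here, one structural induction shows that every formula is provably equivalent to a formula of $L$. It uses neither a translation to dGL nor an earlier completeness theorem. The induction needs the assumption on differential equations only for postconditions in $L$, provided that predicate symbols are available and evolution domain constraints are abbreviations, both as in dGL. Under the original assumption, which covers all postconditions, a separate argument of a few lines removes these provisos.

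## 1 Introduction

Cyber-physical systems with several independently controlled agents are modeled by hybrid games, which combine discrete steps, differential equations and choices. With three agents, what a player can achieve depends on who cooperates with whom. Butte and Platzer [5] introduced the logic dGL₃ to reason about such coalitions. Their main theorem says that its sound calculus is complete relative to any differentially expressive logic $L$.

Their proof passes through the two-player logic dGL [9]. It defines translations in both directions, proves in each calculus that they are mutually inverse, and transfers derivations between the calculi. It then applies the relative completeness theorem of dGL, which has a substantial proof of its own.

This paper replaces all of these steps, including the last, by one lemma. Call a formula *reducible* if it is provably equivalent to a formula of $L$. A valid reducible formula is provable from $L$ tautologies, so it is enough to show that all formulas are reducible. This follows by structural induction with the hypothesis

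$$\text{every game takes reducible postconditions to reducible preconditions.}$$

The main case is repetition. There, the loop formula and its semantic equivalent in $L$ are both provably the extremal fixpoint of the same operator, so they are provably equivalent.

Differential expressiveness has two versions. For dGL, it constrains only differential equations whose postcondition lies in $L$ [11]. The definition in [5] allows arbitrary postconditions. Theorem 11(b) proves the theorem as stated in [5], and its very short proof shows how strong that definition is. Theorem 11(a) uses the induction to prove completeness under the weaker assumption, with predicate symbols and evolution domain constraints treated as in dGL. The simplification therefore applies to both versions.

Section 2 discusses earlier proofs, and Section 3 recalls the background facts used. Section 4 presents dGL₃, and Section 5 gives its basic semantic properties. Section 6 contains the calculus and the completeness proof. The routine soundness proof is in the appendix.

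## 2 Related Work

**General.** Relative completeness, and the use of an expressiveness assumption to obtain loop invariants, go back to Cook [6] and Harel [8]. Proving completeness by reducing every formula to a base language is standard in dynamic epistemic logic [7]. Quantifying over all reducible postconditions in the induction hypothesis follows the pattern of Tait's method [12].

**1-Player Games.** Differential dynamic logic is complete relative to any differentially expressive logic [10]. That proof refines the one for dGL.

**2-Player Games.** The closest earlier argument is Platzer's completeness proof for dGL [9, Theorem 4.5]. The idea of expressing the leastness of a fixpoint with a fresh predicate symbol, and then instantiating it by uniform substitution, is taken from there. That proof decomposes valid formulas along a well-founded order, using normal forms and separate cases for diamonds and boxes. The present proof establishes equivalences instead. These are preserved by negation and quantification, so the order, the normal forms and the separate cases are unnecessary.

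Abou El Wafa and Platzer [1] prove completeness relative to *provably* expressive fragments, which corresponds to the last step here. For the stronger statement about differentially expressive fragments, they refer to [9]. They also develop completeness transfer by provable round-trip translations [2, 3]. The completeness proof for semi-competitive games [4] relies on [9] as well.

**3-Player Games.** The logic, the calculus and the theorem reproved here are due to Butte and Platzer [5]. None of their lemmas is assumed.

## 3 Preliminaries

By the Knaster–Tarski theorem [13], a monotone map $h$ on a powerset has a least set $Z$ with $h(Z)\subseteq Z$ and a greatest set $Z$ with $h(Z)\supseteq Z$. Both are fixpoints. They are reached by transfinite iteration of $h$ from the empty set and the full set, respectively.

Terms are polynomials, so initial value problems have unique solutions. First-order reasoning includes modus ponens, generalization, and the replacement of provable equivalents under connectives and quantifiers.

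## 4 Three-Player Differential Game Logic dGL₃

The players are $1,2,3$. A *coalition* $c$ is a nonempty set of players, and $\mathcal C$ is the set of all coalitions.

### 4.1 Syntax

**Definition 1 (Syntax [5]).** Games $\alpha,\beta$, state formulas $P,Q$ and game formulas $\pi,\psi$ are given by

$$\begin{aligned}
\alpha,\beta &::= x:=e \mid \{x'=f(x)\,\&\,Q\}_i \mid\ ?_iQ \mid \alpha\cup_i\beta \mid \alpha;\beta \mid \alpha^{*i}\\
P,Q &::= e\ge\tilde e \mid p(e_1,\dots,e_k) \mid \neg P \mid P\wedge Q \mid \forall x\,P \mid \exists x\,P \mid \Diamond C{:}\,\pi \mid \Box C{:}\,\pi\\
\pi,\psi &::= P^{\mathcal C} \mid \neg\pi \mid \pi\wedge\psi \mid \langle\![\alpha]\!\rangle\pi \mid \Xi(P_1,P_2,P_3)
\end{aligned}$$

where $i$ is a player and $C$ is a nonempty set of coalitions.

Predicate symbols $p$ are missing from the printed grammar of [5], but its substitution rule and its completeness proof use them. Its axiom for $P^{\mathcal C}$ requires $C\neq\emptyset$. As in dGL, differential equations may be systems, and a constraint $\top$ is omitted.

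Two kinds of state formulas are abbreviated:

$$\pi_c \;:\equiv\; \Diamond\{c\}{:}\,\pi, \qquad\qquad \langle\alpha\rangle_c P \;:\equiv\; \big(\langle\![\alpha]\!\rangle P^{\mathcal C}\big)_c .$$

The second says that coalition $c$ can achieve $P$ in game $\alpha$.

When a player $i$ and a coalition $c$ are fixed, the following notation treats $i\in c$ and $i\notin c$ together.

| | $A\sqcup B$ on formulas | $A\sqsubseteq B$ on formulas | $\sqcup$ on sets | $\sqsubseteq$ on sets |
|---|---|---|---|---|
| $i\in c$ | $A\vee B$ | $A\to B$ | $\cup$ | $\subseteq$ |
| $i\notin c$ | $A\wedge B$ | $B\to A$ | $\cap$ | $\supseteq$ |

### 4.2 Semantics

A state $\omega$ assigns a real number to each variable, and $\omega_x^r$ is $\omega$ with $x$ changed to $r$. An interpretation assigns a relation on $\mathbb R$ to each predicate symbol.

In [5], a game formula denotes a set of pairs $(\omega,c)$. No game changes the second component, so the semantics can be given one coalition at a time. Write $[\![\pi]\!]_c$ for the set of states paired with $c$. The fixpoint conditions are also read per coalition, as they are in the proofs of [5].

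**Definition 2 (Semantics [5]).** Atomic formulas, connectives and quantifiers have their usual meaning. Further,

$$[\![\Diamond C{:}\,\pi]\!]=\bigcup_{c\in C}[\![\pi]\!]_c,\qquad [\![\Box C{:}\,\pi]\!]=\bigcap_{c\in C}[\![\pi]\!]_c,$$

$$[\![P^{\mathcal C}]\!]_c=[\![P]\!],\qquad [\![\Xi(P_1,P_2,P_3)]\!]_c=\bigcap_{i\in c}[\![P_i]\!],\qquad [\![\langle\![\alpha]\!\rangle\pi]\!]_c=[\![\alpha]\!]_c([\![\pi]\!]_c).$$

For a set $X$ of states, the winning region $[\![\alpha]\!]_c(X)$ is defined as follows.

- $[\![x:=e]\!]_c(X)=\{\omega : \omega_x^{\omega[\![e]\!]}\in X\}$.
- $[\![\{x'=f(x)\,\&\,Q\}_i]\!]_c(X)$ consists of the states from which some (if $i\in c$) or every (if $i\notin c$) solution of finite duration that stays in $[\![Q]\!]$ ends in $X$.
- $[\![?_iQ]\!]_c(X)$ is $[\![Q]\!]\cap X$ if $i\in c$, and $[\![\neg Q]\!]\cup X$ otherwise.
- $[\![\alpha\cup_i\beta]\!]_c(X)=[\![\alpha]\!]_c(X)\sqcup[\![\beta]\!]_c(X)$.
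- $[\![\alpha;\beta]\!]_c(X)=[\![\alpha]\!]_c([\![\beta]\!]_c(X))$.
- $[\![\alpha^{*i}]\!]_c(X)$ is the $\sqsubseteq$-least set $Z$ with $X\sqcup[\![\alpha]\!]_c(Z)\sqsubseteq Z$.

A state formula is *valid* if it is true in all states under all interpretations.

## 5 Important Properties

Two standard properties of the semantics are needed. The first ensures that the winning region of a repetition exists and is a fixpoint.

**Lemma 3 (Monotonicity).** *Every map $[\![\alpha]\!]_c$ is monotone.*

*Proof.* Use induction on $\alpha$. Each clause is monotone in $X$. For repetition, enlarging a monotone map pointwise enlarges both its least and its greatest fixpoint. ∎

**Lemma 4 (Coincidence).** *Under a fixed interpretation, the truth of a formula depends only on the variables occurring in it.*

*Proof.* Fix a set $V$ of variables. Call a set of states *$V$-determined* if membership depends only on the values of $V$. Such sets are closed under complements and arbitrary unions and intersections. By structural induction, formulas over $V$ denote $V$-determined sets, and games over $V$ preserve such sets. This is immediate for every clause but repetition, where it holds at each stage of the transfinite iteration. ∎

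No axiom of [5] mentions evolution domain constraints. The theory of dGL, on which [5] relies, eliminates them by running the differential equation backwards [9, Section 3.2]. In dGL₃ this amounts to reading $\{x'=f(x)\,\&\,Q\}_i$ as

$$t:=0;\ \{x'=f(x),t'=1\}_i;\ ?_i\,\neg\big\langle\{x'=-f(x),t'=-1\}_i\big\rangle_{\{i\}}(t\ge0\wedge\neg Q) \tag{1}$$

with a fresh clock $t$. By uniqueness, the backward solution retraces the forward one while $t\ge0$. So the test holds exactly if $Q$ held throughout. Both games therefore have the same winning region, for every coalition and every goal independent of $t$.

## 6 Proof Calculus

The calculus of [5] consists of first-order reasoning and the following axioms and rules.

$$\begin{array}{lll}
(:=) & (\langle\![x:=e]\!\rangle\pi(x))_c\leftrightarrow\pi(e)_c\\
(?) & (\langle\![?_iQ]\!\rangle\pi)_c\leftrightarrow(Q^{\mathcal C}\wedge\pi)_c & i\in c\\
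 & (\langle\![?_iQ]\!\rangle\pi)_c\leftrightarrow(\neg Q^{\mathcal C}\vee\pi)_c & i\notin c\\
(\mathrm{sol}) & (\langle\![\{x'=f(x)\}_i]\!\rangle\pi)_c\leftrightarrow\exists t{\ge}0\,(\langle\![x:=y(t)]\!\rangle\pi)_c & i\in c\\
 & (\langle\![\{x'=f(x)\}_i]\!\rangle\pi)_c\leftrightarrow\forall t{\ge}0\,(\langle\![x:=y(t)]\!\rangle\pi)_c & i\notin c\\
(\cup) & (\langle\![\alpha\cup_i\beta]\!\rangle\pi)_c\leftrightarrow(\langle\![\alpha]\!\rangle\pi\sqcup\langle\![\beta]\!\rangle\pi)_c\\
(;) & (\langle\![\alpha;\beta]\!\rangle\pi)_c\leftrightarrow(\langle\![\alpha]\!\rangle\langle\![\beta]\!\rangle\pi)_c\\
(*) & (\langle\![\alpha^{*i}]\!\rangle\pi)_c\leftrightarrow(\pi\sqcup\langle\![\alpha]\!\rangle\langle\![\alpha^{*i}]\!\rangle\pi)_c\\
(\mathrm{FP}) & \text{from }(\pi\vee\langle\![\alpha]\!\rangle\psi\to\psi)_c\text{ infer }(\langle\![\alpha^{*i}]\!\rangle\pi\to\psi)_c & i\in c\\
(\mathrm{ind}) & \text{from }(\pi\to\langle\![\alpha]\!\rangle\pi)_c\text{ infer }(\pi\to\langle\![\alpha^{*i}]\!\rangle\pi)_c & i\notin c\\
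(\mathrm M) & \text{from }(\pi\to\psi)_c\text{ infer }(\langle\![\alpha]\!\rangle\pi\to\langle\![\alpha]\!\rangle\psi)_c\\
(\mathrm{spl}) & \Diamond (C\cup\{c\}){:}\,\pi\leftrightarrow(\Diamond C{:}\,\pi)\vee\pi_c\\
(\Xi) & \Diamond C{:}\,\Xi(P_1,P_2,P_3)\leftrightarrow\bigvee_{c\in C}\bigwedge_{i\in c}P_i\\
(\mathcal C) & \Diamond C{:}\,P^{\mathcal C}\leftrightarrow P\\
(\vee) & \Diamond C{:}\,(\pi\vee\psi)\leftrightarrow(\Diamond C{:}\,\pi)\vee(\Diamond C{:}\,\psi)\\
(\Box) & \neg\Diamond C{:}\,\neg\pi\leftrightarrow\Box C{:}\,\pi\\
(\Box_1) & \pi_c\leftrightarrow\Box\{c\}{:}\,\pi\\
(\mathrm{US}) & \text{from }P\text{ infer }P_{p(\cdot)}^{Q(\cdot)}
\end{array}$$

In (sol), $t$ is fresh and $y$ is the global solution with $y(0)=x$. The implication in the premise of (FP) lies inside the modality, as in the versions of that rule for sets of coalitions in [5]. The connectives of game formulas are interdefinable by the usual Boolean laws, which [5] also needs to obtain its box axioms.

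Substitutions must be admissible. That is, substituted terms are not captured, and in (US) no occurrence of $p$ lies inside a quantifier or modality binding a variable of $Q$ other than its arguments. Below, (US) only replaces $p(\bar x)$ by a formula whose variables are all among the arguments $\bar x$. The completeness proofs in [5] and [9] use the rule in the same way.

**Theorem 5 (Soundness).** *Every formula derived from valid formulas is valid.*

The proof is in Appendix A.

The next lemma restates the calculus in terms of state formulas, by moving the subscript $c$ inwards.

**Lemma 6 (Derived rules).** *The following are derivable from valid first-order formulas.*

1. *$\Diamond C{:}\,\pi\leftrightarrow\bigvee_{c\in C}\pi_c$ and $\Box C{:}\,\pi\leftrightarrow\bigwedge_{c\in C}\pi_c$.*
2. *For game formulas:*
$$\begin{gathered}(\neg\pi)_c\leftrightarrow\neg\pi_c,\qquad(\pi\wedge\psi)_c\leftrightarrow\pi_c\wedge\psi_c,\qquad(P^{\mathcal C})_c\leftrightarrow P,\\ \Xi(P_1,P_2,P_3)_c\leftrightarrow\textstyle\bigwedge_{i\in c}P_i,\qquad(\langle\![\alpha]\!\rangle\pi)_c\leftrightarrow\langle\alpha\rangle_c\,\pi_c.\end{gathered}$$
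3. *From $P\to Q$ infer $\langle\alpha\rangle_cP\to\langle\alpha\rangle_cQ$.*
4. *For games, with $u$ fresh:*
$$\begin{aligned}
\langle x:=e\rangle_cP&\leftrightarrow\exists u\,(u=e\wedge\exists x\,(x=u\wedge P)),\\
\langle ?_iQ\rangle_cP&\leftrightarrow\begin{cases}Q\wedge P& i\in c\\ \neg Q\vee P& i\notin c,\end{cases}\\
\langle\alpha\cup_i\beta\rangle_cP&\leftrightarrow\langle\alpha\rangle_cP\sqcup\langle\beta\rangle_cP,\\
\langle\alpha;\beta\rangle_cP&\leftrightarrow\langle\alpha\rangle_c\langle\beta\rangle_cP,\\
\langle\alpha^{*i}\rangle_cP&\leftrightarrow P\sqcup\langle\alpha\rangle_c\langle\alpha^{*i}\rangle_cP.
\end{aligned}$$
5. *From $(P\sqcup\langle\alpha\rangle_cQ)\sqsubseteq Q$ infer $\langle\alpha^{*i}\rangle_cP\sqsubseteq Q$.*

*Proof.* Axioms $(\Box)$ and $(\Box_1)$ give $(\neg\pi)_c\leftrightarrow\neg\pi_c$. With $(\vee)$, the subscript $c$ therefore commutes with all Boolean connectives. Item 1 follows from (spl) and $(\Box)$. Rule (M) now leads from $\pi_c\to\psi_c$ to $(\langle\![\alpha]\!\rangle\pi)_c\to(\langle\![\alpha]\!\rangle\psi)_c$. Applied to $P^{\mathcal C}$ and $Q^{\mathcal C}$, it gives item 3 by $(\mathcal C)$. Applied in both directions to $\pi$ and $(\pi_c)^{\mathcal C}$, it gives the last equivalence of item 2. The remaining ones are $(\mathcal C)$ and $(\Xi)$.

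Apart from assignment, item 4 consists of the axioms for $\pi\equiv P^{\mathcal C}$, rewritten by item 2. For assignment, let $\bar x$ list $x$ and the variables of $e$ and $P$, and let $\bar e$ be this list with $e$ in place of $x$. Then

$$\langle x:=e\rangle_c\,p(\bar x)\ \leftrightarrow\ p(\bar e)\ \leftrightarrow\ \exists u\,(u=e\wedge\exists x\,(x=u\wedge p(\bar x))).$$

The first step uses $(:=)$ and $(\mathcal C)$, and the second is a valid first-order formula. Now (US) replaces $p(\bar x)$ by $P$ in the equivalence of the two outer formulas.

For $i\in c$, item 5 is (FP). For $i\notin c$, its premise gives $Q\to\langle\alpha\rangle_cQ$ and $Q\to P$. Rule (ind) yields $Q\to\langle\alpha^{*i}\rangle_cQ$, and item 3 then yields $Q\to\langle\alpha^{*i}\rangle_cP$. ∎

Completeness is measured against a logic $L$ that is closed under first-order logic: it contains the first-order formulas and is closed under connectives and quantifiers. Write $\vdash_LP$ if $P$ is derivable from $L$ tautologies, that is, from valid formulas of $L$. The calculus is *complete relative to $L$* if $\vdash_LP$ for every valid dGL₃ formula $P$.

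**Definition 7 (Expressiveness).** $L$ is *expressive* if every dGL₃ state formula $P$ has a formula $P^\flat\in L$ such that $P\leftrightarrow P^\flat$ is valid. An expressive logic $L$ is

- *differentially expressive* [5] if $\vdash_LD\leftrightarrow D^\flat$ for all $D$ of the form $\Diamond C{:}\,\langle\![\{x'=f(x)\}_i]\!\rangle\pi$ or $\Box C{:}\,\langle\![\{x'=f(x)\}_i]\!\rangle\pi$;
- *weakly differentially expressive* if $\vdash_LD\leftrightarrow D^\flat$ for all $D$ of the form $\langle\{x'=f(x)\}_i\rangle_cG$ with $G\in L$.

Allowing $L$ tautologies in these derivations only weakens the assumptions.

If $L$ is not a fragment of dGL₃, its formulas are admitted as additional atomic state formulas, each depending only on its finitely many variables and predicate symbols. The formulas considered below use only those new atoms that are equivalent to dGL₃ formulas. So each of them still has an equivalent in $L$.

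**Definition 8 (Reducibility).** A state formula $P$ is *reducible* if $\vdash_LP\leftrightarrow G$ for some $G\in L$. A game formula $\pi$ is *reducible* if $\pi_c$ is reducible for every $c$. A game $\alpha$ is *reducible* if $\langle\alpha\rangle_cP$ is reducible for every $c$ and every reducible $P$.

Reducible state formulas include $L$ and are closed under connectives, quantifiers and provable equivalence. Moreover,

$$\text{if }P\text{ is valid and reducible, then }\vdash_LP. \tag{2}$$

Indeed, if $\vdash_LP\leftrightarrow G$ with $G\in L$, then $G$ is valid by soundness and hence an $L$ tautology.

**Lemma 9 (Reduction).** *Let $L$ be weakly differentially expressive. Then all state formulas, game formulas and games without evolution domain constraints are reducible.*

*Proof.* The proof is by simultaneous structural induction.

*Formulas.* Atomic formulas lie in $L$. Connectives and quantifiers preserve reducibility. The other formula cases follow from Lemma 6(1,2) and the induction hypothesis.

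*Assignment, test, choice and sequence.* Let $P$ be reducible. In each case, the right-hand side in Lemma 6(4) is reducible by the closure properties and the induction hypothesis. For $\alpha;\beta$, the hypothesis for $\beta$ is applied to $P$, and then the hypothesis for $\alpha$ is applied to $\langle\beta\rangle_cP$.

*Differential equation.* Let $\vdash_LP\leftrightarrow G$ with $G\in L$. By Lemma 6(3), $\langle\{x'=f(x)\}_i\rangle_cP$ is provably equivalent to $\langle\{x'=f(x)\}_i\rangle_cG$, which is reducible by assumption.

*Repetition.* Let $P$ be reducible, and put

$$W:\equiv\langle\alpha^{*i}\rangle_cP,\qquad F:\equiv W^\flat,\qquad\Phi(Q):\equiv P\sqcup\langle\alpha\rangle_cQ.$$

By the induction hypothesis for $\alpha$, the formula $\Phi(Q)$ is reducible whenever $Q$ is. It suffices to derive $W\sqsubseteq F$ and $F\sqsubseteq W$.

The formula $\Phi(F)\sqsubseteq F$ is reducible. It is valid because $F$ denotes the same fixpoint as $W$. So it is provable by (2), and Lemma 6(5) gives $\vdash_LW\sqsubseteq F$.

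For the converse, let $\bar x$ list the variables of $W$, and let $p$ be a predicate symbol occurring in neither $W$ nor $F$. Consider

$$\forall\bar x\,\big(\Phi(p(\bar x))\sqsubseteq p(\bar x)\big)\ \to\ \big(F\sqsubseteq p(\bar x)\big). \tag{3}$$

This formula is reducible because $p(\bar x)$ and $F$ lie in $L$. To see that it is valid, suppose its antecedent holds in some state. By Lemma 4, $\Phi(p(\bar x))\sqsubseteq p(\bar x)$ then holds in all states. So $Z=[\![p(\bar x)]\!]$ satisfies $[\![P]\!]\sqcup[\![\alpha]\!]_c(Z)\sqsubseteq Z$. The $\sqsubseteq$-least such set is $[\![W]\!]=[\![F]\!]$, which gives the consequent.

Thus (3) is provable by (2). Replacing $p(\bar x)$ by $W$ with (US) yields

$$\vdash_L\ \forall\bar x\,(\Phi(W)\sqsubseteq W)\to(F\sqsubseteq W).$$

The antecedent follows from the last equivalence of Lemma 6(4) by generalization. Hence $\vdash_LF\sqsubseteq W$. ∎

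**Example 10.** For $W\equiv\langle(x:=x-1)^{*1}\rangle_{\{1\}}\,x<0$, one can take $F\equiv\top$. Formula (3) reduces to

$$\forall x\,\big(x<0\vee p(x-1)\to p(x)\big)\to p(x).$$

This induction principle holds over $\mathbb R$ for every $p$, so it is an $L$ tautology. Substituting $W$ for $p(x)$ in (3) and unrolling the loop once proves $W$.

**Theorem 11 (Relative completeness).** *The dGL₃ calculus is complete relative to*

*(a) every weakly differentially expressive logic, if evolution domain constraints are read as the abbreviation (1);*

*(b) every differentially expressive logic, whether these constraints are abbreviations or primitive.*

*Proof.* By (2), it suffices to show that every state formula $P$ is reducible. For (a), this is Lemma 9.

For (b), choose a variable $z$ not occurring in $P$, and let $D:\equiv\langle\{z'=0\}_1\rangle_{\{1\}}P$. Axiom (sol) with the constant solution, followed by $(:=)$ and $(\mathcal C)$, gives the provable equivalences

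$$D\ \leftrightarrow\ \exists t{\ge}0\,\langle z:=z\rangle_{\{1\}}P\ \leftrightarrow\ \exists t{\ge}0\,P\ \leftrightarrow\ P.$$

Differential expressiveness allows the postcondition $P^{\mathcal C}$, so $\vdash_LD\leftrightarrow D^\flat$. Hence $P$ is reducible. ∎

Part (b) is the completeness theorem of [5]. Its proof uses neither predicate symbols nor systems of differential equations, so it also applies to the grammar as printed there. For expressive fragments of dGL₃, the assumption in (a) is necessary as well as sufficient, because the equivalences it requires are valid.

## 7 Conclusion

This paper proved the relative completeness of dGL₃ inside its own calculus. With evolution domain constraints read as abbreviations, one structural induction reduces every formula to any weakly differentially expressive logic, and one fixpoint argument covers both kinds of repetition. Under the stronger assumption of [5], a differential equation that changes nothing already provides the reduction.

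No step depends on the number of players. The same proofs apply to any finite number $n$ of players, with the same axioms and an $n$-ary goal constructor $\Xi$.

## Appendix

### A. Proof of Theorem 5

First-order reasoning preserves validity. The state formula $\pi_c$ denotes $[\![\pi]\!]_c$, and the map $\pi\mapsto[\![\pi]\!]_c$ commutes with the Boolean operations.

*Axioms.* The two sides of $(?)$, $(\cup)$, $(;)$, (spl), $(\Xi)$, $(\mathcal C)$, $(\vee)$, $(\Box)$ and $(\Box_1)$ denote the same set by Definition 2. Axiom $(:=)$ is the usual property of admissible substitution: $\pi(e)$ holds in $\omega$ exactly if $\pi(x)$ holds in $\omega_x^{\omega[\![e]\!]}$. Axiom (sol) holds because, by uniqueness, the reachable states are exactly those obtained by setting $x$ to $y(t)$ for some $t\ge0$. Axiom $(*)$ holds because the winning region of a repetition is a fixpoint.

*Game rules.* Rule (M) is Lemma 3. Let $X=[\![\pi]\!]_c$. A valid premise of (FP) says that $Z=[\![\psi]\!]_c$ satisfies $X\cup[\![\alpha]\!]_c(Z)\subseteq Z$, so $Z$ contains the least such set. A valid premise of (ind) says that $Z=X$ satisfies $Z\subseteq X\cap[\![\alpha]\!]_c(Z)$, so $X$ is contained in the greatest such set. These inclusions are the respective conclusions.

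*Uniform substitution.* Let $P$ be valid, and let the replacement for $p$ be $Q(\bar x)$, with arguments $\bar x$ and other variables $\bar z$. Fix an interpretation $I$ and a state $\omega$. Let $T$ be the set of states agreeing with $\omega$ on $\bar z$. Let $J$ agree with $I$ except that

$$J(p)=\{\bar r : Q(\bar x)\text{ holds in }\omega_{\bar x}^{\bar r}\text{ under }I\}.$$

By Lemma 4 and the substitution property, $p(\bar e)$ under $J$ agrees on $T$ with $Q(\bar e)$ under $I$. By admissibility, the quantifiers and games enclosing an occurrence of $p$ do not change $\bar z$, so they never leave $T$. Agreement on $T$ therefore propagates through every clause of Definition 2, and for repetitions through every stage of the iteration. Since $P$ holds in $\omega$ under $J$, the substituted formula holds in $\omega$ under $I$. ∎

### B. Primitive Evolution Domain Constraints

This remark is not needed for Theorem 11. Part (a) also holds with primitive constraints if its assumption is extended to the formulas $\langle\gamma(H)\rangle_cG$ with $G,H\in L$, where $\gamma(H):\equiv\{x'=f(x)\,\&\,H\}_i$.

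Lemma 9 then needs one more case, the game $\gamma(Q)$. The induction hypothesis gives $\vdash_LQ\leftrightarrow H$ for some $H\in L$. By Lemma 6(3), the postcondition can be taken to be some $G\in L$. Let $\bar x$ list the variables of $Q$ and $H$, and let $p$ be fresh. The formula

$$\forall\bar x\,(p(\bar x)\leftrightarrow H)\to\big(\langle\gamma(p(\bar x))\rangle_cG\leftrightarrow\langle\gamma(H)\rangle_cG\big)$$

is valid and reducible, so it is provable by (2). Substituting $Q$ for $p(\bar x)$ makes its antecedent provable. Hence $\langle\gamma(Q)\rangle_cG$ is provably equivalent to the reducible formula $\langle\gamma(H)\rangle_cG$. ∎
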